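\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EI}{\mathbb{E}\int_0^\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bQ}{\mathbf{Q}}
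\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sJ}{\mathsf{J}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Open-loop Nash equilibria of linear-quadratic games with Markovian jumps in an infinite horizon:\\ exact LMI criteria and dynamic representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
This paper studies two-person linear-quadratic stochastic differential games with Markovian jumps and indefinite weights in an infinite horizon, assuming that each player alone can stabilize the system. The homogeneous game has an open-loop Nash equilibrium at every initial pair if and only if each cost is convex in its player's control and an explicit linear matrix inequality (LMI, for short) is feasible. In that case a linear feedback with at most $2n$ auxiliary states generates an equilibrium at every initial pair, where $n$ is the state dimension. The bound $2n$ is attained on an open set of two-regime games with positive definite weights, on which the coupled algebraic Riccati equations (CAREs, for short) therefore have no stabilizing solution. Given convexity, a second, strict LMI characterizes solvability for all inhomogeneous terms, and the inertia of any one of its solutions decides uniqueness. For zero-sum games whose uncontrolled system is stable, open-loop solvability is equivalent to closed-loop solvability together with convexity-concavity.

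\section{Introduction}

Differential games go back to Isaacs \cite{Isaacs}, and their non-zero-sum theory to Starr and Ho \cite{StarrHo}. For deterministic linear-quadratic (LQ, for short) games in an infinite horizon, open-loop Nash equilibria are governed by the stable invariant subspace of one matrix. Engwerda \cite{EngBook,EngUnique} gave necessary and sufficient conditions in these terms, and it is known that equilibria may exist without a static feedback synthesis \cite[Chapter 7]{EngBook}. Kremer and \c{S}tefan \cite{KS} related the non-symmetric Riccati equation to a Toeplitz operator, and Okano \cite{Okano} recently obtained a root count for discrete-time policy games. With multiplicative noise or regime switching, the martingale parts of the adjoint processes are further unknowns, and no single matrix plays this role.

For stochastic LQ control in an infinite horizon, LMI methods were developed by Ait Rami and Zhou \cite{ARZ} and, with Markovian jumps, by Li et al.\ \cite{LZR}. Sun and Yong \cite{SY18} proved that open-loop solvability of a stabilizable problem is equivalent to the existence of a stabilizing Riccati solution. Wu, Li and Zhang \cite{WLZ} extended this to regime switching. Stochastic games without switching were treated in \cite{SYZ,LSY}.

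The starting point of this paper is the work of Wu, Li, Xiong and Zhang \cite{WLXZ}. Their Theorem 3.1 characterizes open-loop Nash equilibria by convexity and a constrained system of forward-backward stochastic differential equations (FBSDEs, for short). It does not say when that system is solvable. Their Theorem 3.3 solves it under three further hypotheses: the non-symmetric CAREs have a stabilizing solution, a matrix $\Sigma$ built from this solution is invertible, and an auxiliary backward equation (BSDE, for short) is solvable. In the zero-sum case, Sun and Yong \cite{SY24} and, with switching, Li, Wu and Zhang \cite{LWZ} proved solvability for stable systems under uniform convexity-concavity. To our knowledge, no necessary and sufficient algebraic criterion for open-loop solvability is available for the stochastic non-zero-sum game, even without switching.

We keep the assumption of \cite[Theorem 3.1]{WLXZ} that each player can stabilize the system. The contributions are as follows.
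\begin{enumerate}
\item The homogeneous game is open-loop solvable if and only if convexity holds and the LMI \eqref{LMI1} is feasible (Theorem \ref{thm-main}). No definiteness or invertibility is assumed. Convexity itself has an exact semidefinite test (Proposition \ref{prop-convex}).
\item Every solvable homogeneous game has a dynamic feedback representation of order at most $2n$. The least order is given by a rank formula, and the CAREs correspond to order zero. For every $n$, the least order is $2n$ on a non-empty open set of two-regime games (Theorem \ref{thm-sharp}). Thus the CAREs miss an open set of solvable games.
\item The game is open-loop solvable for all inhomogeneous terms if and only if convexity holds and the strict LMI \eqref{LMI2} is feasible. Uniqueness can then be read from any solution of this LMI. In the unique case, the three hypotheses above become conclusions (Theorem \ref{thm-all}).
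\item For zero-sum games with a stable uncontrolled system, we prove the converse of \cite[Corollary 4.9]{WLXZ}, with no uniformity in the convexity-concavity (Theorem \ref{thm-zero}). Stability cannot be dropped (Example \ref{ex-unstable}).
\end{enumerate}
We do not study closed-loop Nash equilibria of non-zero-sum games. For a single fixed inhomogeneous term with \eqref{LMI2} infeasible, we only reduce solvability to the initial state zero (Remark \ref{rmk-fixed}).

Several tools are adapted from earlier work. Lemma \ref{lem-moment} uses the covariance parametrization familiar from \cite{ARZ}. It is a constrained, regime-switching counterpart of the results of Sun, Yuan and Zuo \cite{SYuZ} on the maximal stabilizable subspace. Lemma \ref{lem-kyp} is the dissipation argument of Willems \cite{Willems}. Indefinite quadratic forms are classical in dichotomy theory \cite{MSK}, and they give sufficient conditions for FBSDEs in \cite{Yong,PengShi}. Our uniqueness proof uses the dualization lemma of robust control \cite{Scherer}. The comparison with a one-player problem in Section \ref{sec-zero} follows an idea of Sun \cite{Sun21}. Related uniqueness questions arise for Markov-switching rational expectations models \cite{FWZ}.

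Section \ref{sec-form} formulates the problem. Section \ref{sec-nonzero} proves the two criteria, Section \ref{sec-zero} treats zero-sum games, and Section \ref{sec-ex} contains the examples.

\section{Problem formulation}\label{sec-form}

Let $W$ be a one-dimensional Brownian motion and $\alpha$ an independent irreducible Markov chain on $\cS=\{1,\dots,L\}$ with generator $(\pi_{ij})$. Let $\mathbb F$ be their augmented natural filtration. The law of $\alpha_0$ has full support; once an initial regime $i$ is specified, everything is conditional on $\alpha_0=i$. Put $\cS_i=\{j\ne i:\pi_{ij}>0\}$. The process $N_j$ counts the jumps into $j$, $\widetilde N_j$ is its compensated martingale, and $\Gamma\cdot d\widetilde N=\sum_j\Gamma_j\,d\widetilde N_j$. Integrands are normalized by $\Gamma_j(t)=0$ for $j\notin\cS_{\alpha_{t-}}$.

We write $L^2$ for the progressively measurable processes, of any dimension, with $\|h\|^2=\EI|h|^2dt<\infty$. Predictable versions are used when needed. All coefficient matrices are functions of the regime. They are evaluated at $\alpha_t$ in equations for processes, and at $i$ in algebraic formulas for regime $i$. The symbols $\mathbb S^n$, $\ran M$ and $M^\dagger$ denote the symmetric matrices, the range and the pseudo-inverse.

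The state $X\in\R^n$ is driven by $u=(u_1,u_2)\in\R^{m_1}\times\R^{m_2}=\R^m$ through
\begin{equation}\label{state}
dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=x,\quad \alpha_0=i,
\end{equation}
where $B=(B_1,B_2)$ and $D=(D_1,D_2)$. A control $u\in L^2$ is admissible if $X\in L^2$. Player $k$ has the cost
\[
J_k(x,i;u)=\EI\big[\ip{Q^kX}{X}+2\ip{S^kX}{u}+\ip{R^ku}{u}+2\ip{q^k}{X}+2\ip{\rho^k}{u}\big]dt,
\]
with $Q^k(i)\in\mathbb S^n$ and $R^k(i)\in\mathbb S^m$. The inhomogeneous terms $b,\sigma,q^k,\rho^k$ belong to $L^2$. We denote by $S^k_l,R^k_l,\rho^k_l$ the rows that correspond to $u_l$, and by $R^k_{ll'}$ the blocks of $R^k$.

\medskip
\noindent\textbf{Problem (M-GLQ).} Given $(x,i)$, find an admissible $u$ such that neither player $k$ can lower $J_k$ by an admissible change of the process $u_k$ alone.
\medskip

Such a $u$ is an open-loop Nash equilibrium, or simply an \emph{equilibrium}. The problem is \emph{open-loop solvable} if it has an equilibrium at every $(x,i)$. When the inhomogeneous terms vanish, we write (M-GLQ)$^0$ and $J_k^0$.

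The system $[A,C]_\alpha$ is $L^2$-stable if all solutions of $dX=AX\,dt+CX\,dW$ lie in $L^2$. A family $\Theta(i)$ is a \emph{stabilizer} of $[A,C;B,D]_\alpha$ if $[A+B\Theta,C+D\Theta]_\alpha$ is $L^2$-stable. We use the following facts.

\begin{lemma}[{\cite[Propositions 2.5 and 2.7]{WLZ}}]\label{lem-stable}
Let $[A,C]_\alpha$ be $L^2$-stable and $h,h'\in L^2$. Then every solution of $dX=(AX+h)dt+(CX+h')dW$ lies in $L^2$, and the BSDE
\[
dY=-(A^\top Y+C^\top Z+h)\,dt+Z\,dW+\Gamma\cdot d\widetilde N,\qquad t\ge0,
\]
has exactly one solution $(Y,Z,\Gamma)\in L^2$.
\end{lemma}

Our standing assumption is that of \cite[Theorem 3.1]{WLXZ}.

\medskip
\noindent\textbf{(S)} For $k=1,2$, the system $[A,C;B_k,D_k]_\alpha$ has a stabilizer $\Upsilon_k$.
\medskip

Set $\Upsilon=\diag(\Upsilon_1,\Upsilon_2)$ and
\begin{gather*}
\bA=\diag(A,A),\quad \bC=\diag(C,C),\quad \bB=\diag(B_1,B_2),\quad \bD=\diag(D_1,D_2),\\
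\bQ=\begin{pmatrix}Q^1\\Q^2\end{pmatrix},\quad
\bS=\begin{pmatrix}(S^1)^\top\\(S^2)^\top\end{pmatrix},\quad
\bT=\begin{pmatrix}S^1_1\\S^2_2\end{pmatrix},\quad
\bR=\begin{pmatrix}R^1_1\\R^2_2\end{pmatrix},\quad
q=\begin{pmatrix}q^1\\q^2\end{pmatrix},\quad
\rho=\begin{pmatrix}\rho^1_1\\\rho^2_2\end{pmatrix}.
\end{gather*}
A \emph{deviation} is a pair $(\varphi,v)=(\varphi_1,\varphi_2,v_1,v_2)\in L^2$ with
\[
d\varphi=(\bA\varphi+\bB v)\,dt+(\bC\varphi+\bD v)\,dW,\qquad \varphi(0)=0.
\]
Thus $(\varphi_k,v_k)$ is the change in $(X,u_k)$ under an admissible move of player $k$. The convexity condition is the following.

\medskip
\noindent\textbf{(CV)} For $k=1,2$, every initial regime and every deviation,
\[
\EI\Big\langle O_k\begin{pmatrix}\varphi_k\\v_k\end{pmatrix},\begin{pmatrix}\varphi_k\\v_k\end{pmatrix}\Big\rangle dt\ge0,
\qquad O_k=\begin{pmatrix}Q^k&(S^k_k)^\top\\S^k_k&R^k_{kk}\end{pmatrix}.
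\]

The \emph{optimality system} consists of \eqref{state} and
\begin{equation}\label{OS}
\left\{\begin{aligned}
&dY=-(\bA^\top Y+\bC^\top Z+\bQ X+\bS u+q)\,dt+Z\,dW+\Gamma\cdot d\widetilde N,\\
&\bB^\top Y+\bD^\top Z+\bT X+\bR u+\rho=0,
\end{aligned}\right.
\end{equation}
where $Y=(Y_1,Y_2)\in\R^{2n}$ and all unknowns are in $L^2$. The next lemma is \cite[Theorem 3.1]{WLXZ}. We recall its proof because the intermediate steps are needed later.

\begin{lemma}\label{lem-OS}
Assume (S), and let $u$ be admissible at $(x,i)$. Then $u$ is an equilibrium if and only if (CV) holds and
\begin{equation}\label{FOC}
\EI\big[\ip{\bQ X+\bS u+q}{\varphi}+\ip{\bT X+\bR u+\rho}{v}\big]dt=0\quad\text{for every deviation }(\varphi,v).
\end{equation}
Condition \eqref{FOC} holds if and only if \eqref{OS} has a solution $(Y,Z,\Gamma)\in L^2$. That solution is then the unique $L^2$ solution of
\begin{equation}\label{stableBSDE}
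\begin{aligned}
dY={}&-\big[(\bA+\bB\Upsilon)^\top Y+(\bC+\bD\Upsilon)^\top Z+\bQ X+\bS u+q+\Upsilon^\top(\bT X+\bR u+\rho)\big]dt\\
&+Z\,dW+\Gamma\cdot d\widetilde N.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Expanding $J_k$ along a multiple of a deviation gives the first assertion, with (CV) in regime $i$ only. This implies (CV) in any regime $j$, since a deviation for $j$ can be started at time $1$ on the event $\{\alpha_1=j\}$, which has positive probability.

The deviations are exactly the pairs with $v=\Upsilon\varphi+v'$ and $v'\in L^2$. Let $Y$ solve \eqref{stableBSDE}. By It\^o's formula for $\ip{Y}{\varphi}$, the left side of \eqref{FOC} equals
\[
\EI\ip{\bB^\top Y+\bD^\top Z+\bT X+\bR u+\rho}{v'}\,dt.
\]
So \eqref{FOC} is equivalent to the second line of \eqref{OS} for this $Y$. Under that line, the two BSDEs coincide.
\end{proof}

We now extend the closed-loop representation of \cite{WLXZ} by allowing auxiliary states.

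\begin{definition}\label{def-rep}
A \emph{representation of order $r$} of Problem (M-GLQ)$^0$ is a feedback
\[
u=\Theta(\alpha)\vartheta,\qquad d\chi=F(\alpha)\vartheta\,dt+F'(\alpha)\vartheta\,dW+\sum_jF_j(\alpha_{t-})\vartheta(t-)\,dN_j,
\]
where $\vartheta=(X,\chi)\in\R^{n+r}$, together with matrices $\Lambda(i)\in\R^{r\times n}$, such that:
\begin{enumerate}
\item[(i)] the closed-loop solution $\vartheta$ is in $L^2$ for every $\vartheta(0)$ and every initial regime;
\item[(ii)] for every $(x,i)$, the control generated from $\vartheta(0)=(x,\Lambda(i)x)$ is an equilibrium.
\end{enumerate}
\end{definition}

Order zero is the usual closed-loop representation. For $P(i)\in\R^{2n\times n}$, put
\[
\Sigma(P,i)=\bR+\bD^\top P(i)D,\qquad \mathbf L(P,i)=P(i)B+\bC^\top P(i)D+\bS.
\]
The CAREs, in the component form of \cite[Remark 3.5]{WLXZ}, are
\begin{equation}\label{CARE}
\left\{\begin{aligned}
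&P(i)A+\bA^\top P(i)+\bC^\top P(i)C+\bQ+\sum_j\pi_{ij}P(j)+\mathbf L(P,i)\Theta(i)=0,\\
&\Sigma(P,i)\Theta(i)+\bB^\top P(i)+\bD^\top P(i)C+\bT=0,\qquad i\in\cS.
\end{aligned}\right.
\end{equation}
A solution $(P,\Theta)$ is \emph{stabilizing} if $\Theta$ is a stabilizer of $[A,C;B,D]_\alpha$.

\section{Non-zero-sum Nash differential game}\label{sec-nonzero}

We regard the optimality system as a forward system in which $Y(0)$, $u$, $Z$ and $\Gamma$ are to be chosen subject to a linear constraint. We first prove two lemmas on such systems.

\subsection{Constrained linear systems}

A \emph{linear system} consists of subspaces $\cW(i)\subset\R^{d'}$ and $d\times d'$ matrices $\sE,\sA(i),\sC(i),\sJ_j$. A \emph{trajectory from $(\xi_0,i)$} is a predictable $w\in L^2$, with $w(t)\in\cW(\alpha_{t-})$ a.e., such that the process defined by
\[
d\xi=\sA w\,dt+\sC w\,dW+\sum_j(\sJ_j-\sE)w\,dN_j,\qquad \xi(0)=\xi_0,\quad\alpha_0=i,
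\]
satisfies $\xi=\sE w$ a.e. Let $V(i)\subset\R^d$ be the subspace of those $\xi_0$ from which a trajectory exists in regime $i$. For families $G(i)\in\mathbb S^{d'}$ and $H(i)\in\mathbb S^d$, define
\begin{align*}
\fL(G)(i)&=\sA G(i)\sE^\top+\sE G(i)\sA^\top+\sC G(i)\sC^\top+\pi_{ii}\sE G(i)\sE^\top+\sum_{j\ne i}\pi_{ji}\sJ_iG(j)\sJ_i^\top,\\
\fq_H(i,w)&=2\ip{H(i)\sE w}{\sA w}+\ip{H(i)\sC w}{\sC w}+\sum_{j\in\cS_i}\pi_{ij}\big[\ip{H(j)\sJ_jw}{\sJ_jw}-\ip{H(i)\sE w}{\sE w}\big].
\end{align*}
These are adjoint to each other: if $G(i)=\sum_lw_{il}w_{il}^\top$, then
\begin{equation}\label{adjoint}
\sum_i\tr\big(H(i)\fL(G)(i)\big)=\sum_{i,l}\fq_H(i,w_{il}).
\end{equation}
For a trajectory, let $\mu_t(j)=\E[\xi(t)\xi(t)^\top\mathbf 1_{\{\alpha_t=j\}}]$. By It\^o's formula, $\dot\mu_t$ is the image under $\fL$ of the family $\E[w(t)w(t)^\top\mathbf 1_{\{\alpha_t=j\}}]$. Both $\mu$ and $\dot\mu$ are integrable, so $\mu_t\to0$. Hence
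\begin{gather}
\fL(G_t)=-\mu_t,\qquad\text{where }G_t(j)=\E\int_t^\infty ww^\top\mathbf 1_{\{\alpha_s=j\}}\,ds,\label{tail}\\
\EI\fq_H(\alpha_t,w(t))\,dt=-\ip{H(i)\xi_0}{\xi_0}.\label{Ito}
\end{gather}
We call $G_0$ the \emph{moment family} of $w$. Finally, set
\[
\cG=\{G:\ G(i)\ge0,\ \ran G(i)\subset\cW(i),\ \fL(G)(i)\le0\ \text{ for all }i\},
\]
and write $M_G(i)=\sE G(i)\sE^\top$ and $\Xi_G=-\fL(G)$.

\begin{lemma}\label{lem-moment}
\textup{(i)} Let $G\in\cG$, $U(i)=\ran M_G(i)$ and $K(i)=G(i)\sE^\top M_G(i)^\dagger$. Then $\sE K(i)$ is the identity on $U(i)$, $\ran\Xi_G(i)\subset U(i)$, and
\begin{equation}\label{invariance}
\sA K(i)U(i)\subset U(i),\qquad \sC K(i)U(i)\subset U(i),\qquad \sJ_jK(i)U(i)\subset U(j)\quad(j\in\cS_i).
\end{equation}
For every $\xi_0\in\ran\Xi_G(i)$, the feedback $w(t)=K(\alpha_{t-})\xi(t-)$ gives a trajectory from $(\xi_0,i)$.

\textup{(ii)} Every trajectory satisfies $\xi(t)\in V(\alpha_t)$ a.s. There is $G\in\cG$ with $\ran M_G(i)=\ran\Xi_G(i)=V(i)$ for all $i$.
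\end{lemma}

\begin{proof}
(i) Write $M=M_G$ and $\Xi=\Xi_G$. Since $G\ge0$, we have $\ker M=\ker G\sE^\top$. Therefore $KM=G\sE^\top$ and $\sE K=MM^\dagger$. Let $h\perp U(i)$, so that $G(i)\sE^\top h=0$. Then
\[
0=\ip{(\fL(G)+\Xi)(i)h}{h}=|G(i)^{1/2}\sC^\top h|^2+\sum_{j\ne i}\pi_{ji}|G(j)^{1/2}\sJ_i^\top h|^2+\ip{\Xi(i)h}{h}.
\]
Each term vanishes. The equation $(\fL(G)+\Xi)(i)h=0$ now reduces to $\sE G(i)\sA^\top h=0$. This proves \eqref{invariance} and $\ran\Xi(i)\subset U(i)$.

By \eqref{invariance}, the feedback system started in $U(i)$ stays in $U(\alpha_t)$. Its second moments solve
\[
\dot\mu=\fL_K\mu,\qquad \fL_K\mu:=\fL(K\mu K^\top),
\]
in the space of symmetric families with $\ran\mu(j)\subset U(j)$. The semigroup $e^{t\fL_K}$ preserves positive semidefiniteness on this space, because the semidefinite cone is generated by the initial moments of such solutions.

By the Schur complement, $G'=G-KMK^\top\ge0$. Also $G'\sE^\top=0$, so $\fL(G')\ge0$. Thus $\fL_KM\le-\Xi$, and
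\[
\int_0^Te^{t\fL_K}\Xi\,dt\le M-e^{T\fL_K}M\le M\qquad\text{for all }T.
\]
If $\xi_0\in\ran\Xi(i)$, then $\mu_0\le c\,\Xi$ for some $c$. Hence $\int_0^\infty\mu_t\,dt\le cM$, and $w\in L^2$.

(ii) By \eqref{tail}, $G_t\in\cG$ and $\Xi_{G_t}=\mu_t$. Part (i) gives $\ran\mu_t(j)\subset V(j)$, which is the first claim. For each $i$ and each vector of a basis of $V(i)$, choose a trajectory. Let $G$ be the sum of all their moment families. Then $V(i)=\ran\Xi_G(i)\subset\ran M_G(i)\subset V(i)$.
\end{proof}

\begin{lemma}\label{lem-kyp}
Suppose that $V(i)=\R^d$ for all $i$. Let $O(i)\in\mathbb S^{d'}$ satisfy $\EI\ip{Ow}{w}dt\ge0$ for all trajectories from $(0,i)$ and all $i$. Let $\varepsilon>0$. Then the infimum of $\EI\ip{(O+\varepsilon I)w}{w}dt$ over trajectories from $(\xi_0,i)$ is a quadratic form $\ip{H(i)\xi_0}{\xi_0}$, and
\[
\ip{(O(i)+\varepsilon I)w}{w}+\fq_H(i,w)\ge0,\qquad w\in\cW(i).
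\]
\end{lemma}

\begin{proof}
Let $K$ be the feedback associated with the family in Lemma \ref{lem-moment}(ii). Then $\sE K=I$, and $K$ gives a trajectory depending linearly on $\xi_0$. The trajectories from $(0,i)$ form a closed subspace of $L^2$, on which the functional is coercive. So there is a unique minimizer, and it is linear in $\xi_0$. This defines $H$.

Fix $w_0\in\cW(i)$ and put $\xi_0=\sE w_0$. On $[0,\tau]$ use
\[
w(t)=K(\alpha_{t-})\xi(t-)+\mathbf 1_{\{\alpha_{t-}=i\}}\big(w_0-K(i)\xi_0\big),
\]
which satisfies $\sE w(t)=\xi(t-)$. After $\tau$ use the minimizer for $(\xi(\tau),\alpha_\tau)$, driven by the shifted noise. The Markov property and It\^o's formula give
\[
0\le\E\int_0^\tau\big[\ip{(O+\varepsilon I)w}{w}+\fq_H(\alpha_t,w)\big]dt.
\]
Since $w(t)\to w_0$ in mean square as $t\downarrow0$, dividing by $\tau$ and letting $\tau\downarrow0$ proves the claim.
\end{proof}

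As a first application, let $\fL_k$ be the operator $\fL$ for the unconstrained system of player $k$, given by $w=(x,u_k)$, $\sE=\sJ_j=(I,0)$, $\sA=(A,B_k)$ and $\sC=(C,D_k)$.

\begin{proposition}\label{prop-convex}
Assume (S). Then (CV) holds if and only if, for $k=1,2$,
\[
\sum_i\tr\big(O_k(i)G(i)\big)\ge0\qquad\text{whenever }G\ge0\text{ and }\fL_k(G)=0.
\]
\end{proposition}

\begin{proof}
Sufficiency follows from \eqref{tail}. Conversely, (S) and (CV) allow us to apply Lemma \ref{lem-kyp}. With \eqref{adjoint}, it gives $\sum_i\tr((O_k(i)+\varepsilon I)G(i))\ge0$ for every such $G$. Let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Open-loop solvability for Problem (M-GLQ)$^0$}

From now on, $\fL$, $\fq$, $\cG$ and $V$ refer to the following linear system. Its variable is $w=(x,y,u,z,\gamma_1,\dots,\gamma_L)$, with $y,z,\gamma_j\in\R^{2n}$, and
\begin{gather*}
\cW(i)=\{w:\ \bB^\top y+\bD^\top z+\bT x+\bR u=0,\ \ \gamma_j=0\text{ for }j\notin\cS_i\},\\
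\sE w=\begin{pmatrix}x\\y\end{pmatrix},\qquad
\sC w=\begin{pmatrix}Cx+Du\\z\end{pmatrix},\qquad
\sJ_jw=\begin{pmatrix}x\\y+\gamma_j\end{pmatrix},\\
\sA w=\begin{pmatrix}Ax+Bu\\-\bA^\top y-\bC^\top z-\bQ x-\bS u-\sum_{j\in\cS_i}\pi_{ij}\gamma_j\end{pmatrix}.
\end{gather*}
Its trajectories are exactly the solutions of the homogeneous optimality system. Let $[\,\cdot\,]_{11}$ denote the upper left $n\times n$ block, and consider the LMI
\begin{equation}\label{LMI1}
G(i)\ge0,\quad \ran G(i)\subset\cW(i),\quad \fL(G)(i)\le0,\quad [\fL(G)(i)]_{11}\le-I_n,\qquad i\in\cS.
\end{equation}
The range condition is a linear equation in $G(i)$.

\begin{theorem}\label{thm-main}
Assume (S). The following statements are equivalent.
\begin{enumerate}
\item[\textup{(i)}] Problem (M-GLQ)$^0$ is open-loop solvable.
\item[\textup{(ii)}] Condition (CV) holds and \eqref{LMI1} is feasible.
\item[\textup{(iii)}] Problem (M-GLQ)$^0$ has a representation of order at most $2n$.
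\end{enumerate}
When they hold, the following are also true.
\begin{enumerate}
\item[\textup{(a)}] The least order of a representation is
\[
r_*=\min\Big\{\max_i\rank M_G(i):\ G\text{ solves }\eqref{LMI1}\Big\}-n.
\]
\item[\textup{(b)}] $r_*=0$ if and only if \eqref{CARE} has a stabilizing solution.
\item[\textup{(c)}] If $\dim V(i)=n$ for all $i$, then \eqref{CARE} has a stabilizing solution with $V(i)=\{(x,P(i)x):x\in\R^n\}$. This is the case whenever the equilibria are unique.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (iii)$\Rightarrow$(i) is trivial.

(i)$\Rightarrow$(ii). By Lemma \ref{lem-OS}, (CV) holds, and for each $i$ and each coordinate vector $e_l\in\R^n$ there is a trajectory with $X(0)=e_l$. Let $G$ be the sum of these $nL$ moment families. By \eqref{tail}, $G\in\cG$ and $[\Xi_G(i)]_{11}=I_n$.

(ii)$\Rightarrow$(iii). Let $G$ solve \eqref{LMI1}. Consider the smaller system in which $\cW(i)$ is replaced by $\ran G(i)$, and let $V'(i)\subset V(i)$ be its spaces of initial values. Lemma \ref{lem-moment}, applied to this system, gives
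\[
\ran\Xi_G(i)\subset V'(i)\subset\sE\ran G(i)=\ran M_G(i).
\]
It also gives a feedback $K$ that satisfies \eqref{invariance} with $U=V'$ and produces a trajectory from every point of $V'(i)$.

Since $[\Xi_G(i)]_{11}>0$, the space $V'(i)$ projects onto the $x$-space. Put $r_i=\dim V'(i)-n$, and choose linear coordinates $(x,\chi)\in\R^n\times\R^{r_i}$ on $V'(i)$ whose first part is $x$. In these coordinates, the control given by $K$ is linear in $(X,\chi)$ in each regime. So are the drift, the diffusion and the post-jump value of $\chi$.

Let $r=\max_ir_i$. In regime $i$, append $r-r_i$ coordinates that solve $d\chi'=-\chi'dt$, start from zero after each jump, and do not affect the other variables. With $\Lambda=0$, Lemma \ref{lem-OS} shows that this is a representation. Its order satisfies
\begin{equation}\label{order}
r\le\max_i\rank M_G(i)-n\le2n.
\end{equation}

(a) One inequality is \eqref{order}. For the other, take a representation of order $r$. Its closed loop has the form $d\vartheta=\widehat A\vartheta\,dt+\widehat C\vartheta\,dW$ between jumps, and $\vartheta\mapsto\widehat J_{ij}\vartheta$ at a jump from $i$ to $j$. For $P(i)\in\R^{2n\times(n+r)}$, define
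\[
\mathfrak T(P)(i)=P(i)\widehat A+(\bA+\bB\Upsilon)^\top P(i)+(\bC+\bD\Upsilon)^\top P(i)\widehat C+\sum_{j\in\cS_i}\pi_{ij}\big(P(j)\widehat J_{ij}-P(i)\big).
\]
By It\^o's formula, $Y=P(\alpha)\vartheta$ gives an $L^2$ solution of
\[
dY=-\big[(\bA+\bB\Upsilon)^\top Y+(\bC+\bD\Upsilon)^\top Z-\mathfrak T(P)(\alpha)\vartheta\big]dt+Z\,dW+\Gamma\cdot d\widetilde N.
\]
If $\mathfrak T(P)=0$, Lemma \ref{lem-stable} gives $Y=0$ for all initial data, so $P=0$. Thus the linear map $\mathfrak T$ is bijective.

The source term of \eqref{stableBSDE} is linear in $\vartheta$ in each regime. Hence its solution is $Y=P(\alpha)\vartheta$ for one family $P$, independent of the initial data. In each regime, therefore, the processes $(X,Y)$ of all generated equilibria lie in one subspace of dimension at most $n+r$. Using these equilibria in the proof of (i)$\Rightarrow$(ii), we get a solution of \eqref{LMI1} with $\rank M_G(i)\le n+r$.

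(b) If $r_*=0$, choose $G$ with $\rank M_G(i)=n$ for all $i$. Then $V'(i)$ is the graph of a matrix $P(i)$. Write
\[
K(i)(x,P(i)x)=(x,P(i)x,\Theta(i)x,z,\gamma).
\]
The last two inclusions in \eqref{invariance} give $z=P(i)(C+D\Theta(i))x$ and $\gamma_j=(P(j)-P(i))x$ for $j\in\cS_i$. The first inclusion is then the first equation of \eqref{CARE}, and membership in $\cW(i)$ is the second. Since $K$ produces trajectories, $\Theta$ is a stabilizer. Conversely, for a stabilizing solution, $u=\Theta(\alpha)X$ and $Y=P(\alpha)X$ solve the optimality system by It\^o's formula.

(c) If $\dim V(i)=n$, the family $G$ from (i)$\Rightarrow$(ii) has $\ran M_G(i)\subset V(i)$ by Lemma \ref{lem-moment}(ii). So $V'(i)=V(i)$, and the proof of (b) applies. Suppose now that the equilibria are unique, and let $(0,y)\in V(i)$. The corresponding equilibrium is $u=0$. Then $X=0$, and $Y=0$ by \eqref{stableBSDE}. Thus $y=0$ and $\dim V(i)=n$.
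\end{proof}

\begin{remark}\label{rmk-fixed}
Assume (S) and fix the inhomogeneous terms. By Lemma \ref{lem-OS} and linearity, Problem (M-GLQ) is open-loop solvable if and only if (M-GLQ)$^0$ is open-loop solvable and (M-GLQ) has an equilibrium $\bar u$ at $x=0$ in every regime. Let $\bar X$ be the state under $\bar u$. Adding to $\bar u$ the output of a representation driven by $X-\bar X$ gives an equilibrium at every $(x,i)$. For order zero, this is the closed-loop representation strategy $(\Theta,\bar u-\Theta(\alpha)\bar X)$.
\end{remark}

\subsection{Open-loop solvability for Problem (M-GLQ)}

To treat all inhomogeneous terms at once, we introduce an adjoint linear system. Its variable is $w^\sharp=(p,\varphi,v,\zeta,\kappa_1,\dots,\kappa_L)$, where $p,\zeta,\kappa_j\in\R^n$, $\varphi\in\R^{2n}$ and $v\in\R^m$. In regime $i$ we always take $\kappa_j=0$ for $j\notin\cS_i$. Put
\begin{gather*}
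e=-(B^\top p+D^\top\zeta+\bS^\top\varphi+\bR^\top v),\qquad \cW^\sharp(i)=\{w^\sharp:e=0\},\\
\sE^\sharp w^\sharp=\begin{pmatrix}p\\\varphi\end{pmatrix},\qquad
\sC^\sharp w^\sharp=\begin{pmatrix}\zeta\\\bC\varphi+\bD v\end{pmatrix},\qquad
\sJ_j^\sharp w^\sharp=\begin{pmatrix}p+\kappa_j\\\varphi\end{pmatrix},\\
\sA^\sharp w^\sharp=\begin{pmatrix}-A^\top p-C^\top\zeta-\bQ^\top\varphi-\bT^\top v-\sum_{j\in\cS_i}\pi_{ij}\kappa_j\\\bA\varphi+\bB v\end{pmatrix}.
\end{gather*}
Let $\fq^\sharp_H$ be the associated form. Partition $H(i)\in\mathbb S^{3n}$ according to $(p,\varphi)$, and consider
\begin{equation}\label{LMI2}
H_{11}(i)>0,\qquad \fq^\sharp_H(i,w^\sharp)>0\quad\text{for all }w^\sharp\in\cW^\sharp(i)\setminus\{0\},\qquad i\in\cS.
\end{equation}
Since $\fq_H^\sharp$ is linear in $H$, this is a strict LMI. Write $\widehat H=H_{22}-H_{21}H_{11}^{-1}H_{12}$.

\begin{theorem}\label{thm-all}
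Assume (S).
\begin{enumerate}
\item[\textup{(i)}] Problem (M-GLQ) is open-loop solvable for every choice of the inhomogeneous terms if and only if (CV) holds and \eqref{LMI2} is feasible.
\item[\textup{(ii)}] In that case, let $H$ be any solution of \eqref{LMI2}. The equilibrium is unique at every initial pair if and only if $\widehat H(i)<0$ for all $i$, that is, each $H(i)$ has $n$ positive and $2n$ negative eigenvalues.
\item[\textup{(iii)}] If the conditions in \textup{(i)} and \textup{(ii)} hold, then \eqref{CARE} has a stabilizing solution with every $\Sigma(P,i)$ invertible. For all inhomogeneous terms, the BSDE
\begin{equation}\label{eta}
\begin{aligned}
d\eta&=-\big[\bA^\top\eta+\bC^\top(\psi+P\sigma)+Pb+q+\mathbf L(P,\alpha)\nu\big]dt+\psi\,dW+\lambda\cdot d\widetilde N,\\
\nu&=-\Sigma(P,\alpha)^{-1}\big[\bB^\top\eta+\bD^\top(\psi+P\sigma)+\rho\big],
\end{aligned}
\end{equation}
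has an $L^2$ solution for which $u=\Theta(\alpha)X+\nu$ is the equilibrium at every $(x,i)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Throughout, $c$ denotes a constant that may change from line to line. A \emph{forced trajectory} is a triple $(w^\sharp,g,f)\in L^2$ with
\begin{align*}
dp&=-(A^\top p+C^\top\zeta+\bQ^\top\varphi+\bT^\top v+g)\,dt+\zeta\,dW+\kappa\cdot d\widetilde N,\\
d\varphi&=(\bA\varphi+\bB v+f)\,dt+(\bC\varphi+\bD v)\,dW,
\end{align*}
where $e$ need not vanish. These are the trajectories of an enlarged linear system. In that system every initial value $\xi_0=(p(0),\varphi(0))$ is possible: take $v,\zeta,\kappa=0$, and choose $g,f$ so that $(p,\varphi)=\exp(-t)\xi_0$.

Take a solution of the optimality system and a forced trajectory with $\varphi(0)=0$. It\^o's formula for $\ip{p}{X}-\ip{\varphi}{Y}$ gives
\begin{equation}\label{duality}
\EI\big[\ip{g}{X}+\ip{e}{u}+\ip{f}{Y}\big]dt=\ip{p(0)}{x}+\EI\big[\ip{p}{b}+\ip{\zeta}{\sigma}+\ip{\varphi}{q}+\ip{v}{\rho}\big]dt.
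\end{equation}

\emph{Step 1: necessity in (i).} Condition (CV) follows from Lemma \ref{lem-OS}. Fix $i$. The tuples
\[
(x,b,\sigma,q,\rho,Y(0),X,u,Y,Z,\Gamma)
\]
that satisfy the optimality system form a closed subspace of a Hilbert space. By hypothesis, its projection onto the data $(x,b,\sigma,q,\rho)$ is surjective. By the open mapping theorem, all data admit a solution with $\|(X,u,Y)\|$ at most $c$ times the norm of the data.

Given a forced trajectory with $\varphi(0)=0$, apply this to the data $(p(0),p,\zeta,\varphi,v)$. Then \eqref{duality} yields
\[
|p(0)|^2+\|(p,\zeta,\varphi,v)\|^2\le c\|(g,e,f)\|^2.
\]
It\^o's formula for $|p|^2$ bounds $\|\kappa\|^2$ by $c\|(p,\zeta,\varphi,v,g)\|^2$. So for some $c_0$ and all initial regimes,
\begin{equation}\label{apriori}
|p(0)|^2+\|w^\sharp\|^2\le c_0\|(g,e,f)\|^2\qquad\text{whenever }\varphi(0)=0.
\end{equation}
Apply Lemma \ref{lem-kyp} to the enlarged system, with the weight $c_0|(g,e,f)|^2-|w^\sharp|^2$ and $\varepsilon=\frac12$. Setting $(g,e,f)=0$ in its conclusion gives $\fq_H^\sharp(i,w^\sharp)\ge\frac12|w^\sharp|^2$ on $\cW^\sharp(i)$. Since $H$ is the infimum in that lemma, \eqref{apriori} gives $H_{11}(i)\ge I$.

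\emph{Step 2: construction of equilibria.} Assume (CV), and let $H$ solve \eqref{LMI2}. Fix $i$ and a subspace $\Phi\subset\R^{2n}$ such that $H(i)\ge0$ on $\R^n\times\Phi$. The choice $\Phi=\{0\}$ is always possible. Let $\cT_\Phi$ be the space of forced trajectories in regime $i$ with $f=0$ and $\varphi(0)\in\Phi$.

By compactness of the unit sphere, \eqref{LMI2} implies $\fq_H^\sharp(j,w^\sharp)+c|e|^2\ge\delta|w^\sharp|^2$ for all $j$ and some $c,\delta>0$. Identity \eqref{Ito} for the enlarged system then gives, on $\cT_\Phi$,
\[
\delta\|w^\sharp\|^2\le c\|e\|^2+c\|w^\sharp\|\,\|g\|-\ip{H(i)\xi_0}{\xi_0}\le c\|e\|^2+c\|w^\sharp\|\,\|g\|.
\]
The same identity with $I$ in place of $H$ gives $|\xi_0|\le c\|(w^\sharp,g)\|$. Hence
\[
|\xi_0|+\|w^\sharp\|\le c\|(g,e)\|\qquad\text{on }\cT_\Phi.
\]
Let $\ell$ be a linear functional on $\cT_\Phi$ with $|\ell|\le c(|\xi_0|+\|w^\sharp\|)$. Then $\ell$ is a bounded linear function of $(g,e)$. By the Riesz theorem, there is $(X,u)\in L^2$ with
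\begin{equation}\label{Riesz}
\EI\big[\ip{g}{X}+\ip{e}{u}\big]dt=\ell\qquad\text{on }\cT_\Phi.
\end{equation}

Suppose that, on $\cT_{\{0\}}$, the functional $\ell$ equals the right side of \eqref{duality} for some data. We claim that $u$ is then an equilibrium for these data, with state $X$.

Let $\widetilde X\in L^2$ solve
\[
d\widetilde X=(X-\widetilde X+AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad\widetilde X(0)=x.
\]
For $h\in L^2$, Lemma \ref{lem-stable} gives an $L^2$ solution of $dp=(p-h)dt+\zeta\,dW+\kappa\cdot d\widetilde N$. With $(\varphi,v)=0$, it is an element of $\cT_{\{0\}}$ for which
\[
g=h-p-A^\top p-C^\top\zeta,\qquad e=-B^\top p-D^\top\zeta.
\]
It\^o's formula for $\ip{p}{\widetilde X}$ gives
\[
-\ip{p(0)}{x}=\EI\big[\ip{h}{X-\widetilde X}-\ip{g}{X}-\ip{e}{u}+\ip{p}{b}+\ip{\zeta}{\sigma}\big]dt.
\]
By \eqref{Riesz}, $\EI\ip{h}{X-\widetilde X}dt=0$. Thus $X=\widetilde X$, so $X$ solves \eqref{state} and $u$ is admissible.

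Next, every deviation $(\varphi,v)$ gives an element of $\cT_{\{0\}}$ with $(p,\zeta,\kappa)=0$, $g=-\bQ^\top\varphi-\bT^\top v$ and $e=-\bS^\top\varphi-\bR^\top v$. For this element, \eqref{Riesz} is \eqref{FOC}. Lemma \ref{lem-OS} proves the claim. Taking $\Phi=\{0\}$ completes the proof of (i).

\emph{Step 3: necessity in (ii).} Suppose that $\ip{\widehat H(i)\varphi_0}{\varphi_0}\ge0$ for some $i$ and some $\varphi_0\ne0$. Then $H(i)\ge0$ on $\R^n\times\Phi$ for $\Phi=\R\varphi_0$. Apply Step 2 with $\ell=\ip{\varphi(0)}{\varphi_0}$. This functional vanishes on $\cT_{\{0\}}$, so we obtain an equilibrium $u$ of (M-GLQ)$^0$ at $(0,i)$.

By (S), $\cT_\Phi$ contains an element with $\varphi(0)=\varphi_0$: take $v=\Upsilon\varphi$ and $p=0$. So $\ell\ne0$, and hence $(X,u)\ne0$. As $X$ is the state of $u$ from zero, $u\ne0$. Adding $u$ to any equilibrium in regime $i$ gives a second one.

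\emph{Step 4: sufficiency in (ii).} Suppose that $\widehat H(j)<0$ for all $j$, and fix $i$. On tuples $\omega=(\xi,a,s,(\xi_j)_{j\in\cS_i})$ of vectors in $\R^{3n}$, define the symmetric bilinear form
\[
\beta_H(\omega,\omega')=\ip{H(i)\xi}{a'}+\ip{H(i)a}{\xi'}+\ip{H(i)s}{s'}+\sum_{j\in\cS_i}\pi_{ij}\big[\ip{H(j)\xi_j}{\xi_j'}-\ip{H(i)\xi}{\xi'}\big].
\]
Its $(\xi,a)$ part has $3n$ positive and $3n$ negative eigenvalues. So $\beta_H$ is nondegenerate, with exactly $4n+n|\cS_i|$ positive eigenvalues.

Let $\omega(w)=(\sE w,\sA w,\sC w,(\sJ_jw)_{j\in\cS_i})$, and define $\omega^\sharp(w^\sharp)$ in the same way. Then $\fq_H^\sharp(i,w^\sharp)=\beta_H(\omega^\sharp(w^\sharp),\omega^\sharp(w^\sharp))$. By \eqref{LMI2}, $\omega^\sharp$ maps $\cW^\sharp(i)$ injectively onto a subspace where $\beta_H$ is positive definite. On the other hand,
\[
\dim\cW^\sharp(i)=4n+n|\cS_i|+m-\rank(B^\top,D^\top,\bS^\top,\bR^\top)\ge4n+n|\cS_i|.
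\]
Hence this rank is $m$, and the positive subspace has maximal dimension. Consequently $\beta_H$ is negative definite on its $\beta_H$-orthogonal complement.

Let $\mathbb J=\diag(I_n,-I_{2n})$ in every regime. For $w\in\cW(i)$ and $w^\sharp\in\cW^\sharp(i)$, direct expansion gives
\[
\beta_{\mathbb J}(\omega(w),\omega^\sharp(w^\sharp))=-\ip{e}{u}-\ip{v}{\bB^\top y+\bD^\top z+\bT x+\bR u}=0.
\]
Let $T$ multiply $\xi,a,s$ by $H(i)^{-1}\mathbb J$, and each $\xi_j$ by $H(j)^{-1}\mathbb J$. With $\widetilde H=\mathbb JH^{-1}\mathbb J$, we have
\[
\beta_H(T\omega,\omega')=\beta_{\mathbb J}(\omega,\omega'),\qquad \beta_H(T\omega,T\omega)=\beta_{\widetilde H}(\omega,\omega).
\]
Thus $T\omega(w)$ lies in the negative definite complement.

Moreover, $\omega$ is injective on $\cW(i)$. Indeed, $\omega(w)=0$ forces $x,y,z,\gamma$ to vanish. Then $Bu$, $Du$, $\bS u$ and $\bR u$ vanish, so $u=0$ by the rank condition. We conclude that
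\begin{equation}\label{primal}
\fq_{\widetilde H}(i,w)<0\qquad\text{for all }w\in\cW(i)\setminus\{0\},\ i\in\cS.
\end{equation}
The difference of two equilibria at $(x,i)$ gives a trajectory $w$ from a point $(0,y)$. Since $\widetilde H_{22}=\widehat H^{-1}<0$, identity \eqref{Ito} yields
\[
\EI\fq_{\widetilde H}(\alpha_t,w)\,dt=-\ip{\widehat H(i)^{-1}y}{y}\ge0.
\]
By \eqref{primal}, $w=0$.

\emph{Step 5: proof of (iii).} Theorem \ref{thm-main}(c) gives a stabilizing solution for which $V(i)$ is the graph of $P(i)$. By \eqref{Ito} and \eqref{primal}, $\widetilde H(i)\ge0$ on $V(i)$. Suppose that $\Sigma(P,i)u=0$. Then $w=(0,0,u,P(i)Du,0)$ belongs to $\cW(i)$, and
\[
\fq_{\widetilde H}(i,w)=\ip{\widetilde H(i)s}{s}\ge0,\qquad\text{where }s=(Du,P(i)Du)\in V(i).
\]
So $u=0$ by \eqref{primal}, and $\Sigma(P,i)$ is invertible.

Finally, take the solution of the optimality system at $x=0$, and put
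\[
\eta=Y-P(\alpha)X,\qquad \psi=Z-P(\alpha)(CX+Du+\sigma).
\]
By \eqref{CARE}, the second line of \eqref{OS} becomes $u=\Theta(\alpha)X+\nu$, and It\^o's formula gives \eqref{eta}. Remark \ref{rmk-fixed} extends the formula for $u$ to every $x$.
\end{proof}

\section{Zero-sum Nash differential game}\label{sec-zero}

Problem (M-ZLQ) is the case in which all cost data of player 2 are the negatives of those of player 1. We write $J,Q,S,R$ for $J_1,Q^1,S^1,R^1$. Equilibria are open-loop saddle points, and (CV) is the convexity-concavity condition of \cite{WLXZ}.

As in \cite{WLXZ}, a \emph{closed-loop saddle point} is a stabilizer $\Theta$ together with $\nu\in L^2$ that has the following property. At every $(x,i)$, neither player gains by an admissible change of control while the opponent $l$ keeps the rule $u_l=\Theta_l(\alpha)X+\nu_l$. For $P(i)\in\mathbb S^n$, put
\begin{gather*}
\mathcal M(P,i)=P(i)A+A^\top P(i)+C^\top P(i)C+Q+\sum_j\pi_{ij}P(j),\\
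\mathcal L(P,i)=P(i)B+C^\top P(i)D+S^\top,\qquad \mathcal N(P,i)=R+D^\top P(i)D.
\end{gather*}

\begin{theorem}\label{thm-zero}
Suppose that $[A,C]_\alpha$ is $L^2$-stable, and fix the inhomogeneous terms. Then Problem (M-ZLQ) is open-loop solvable if and only if (CV) holds and a closed-loop saddle point exists.
\end{theorem}

\begin{proof}
Here (S) holds with $\Upsilon=0$, and every $u\in L^2$ is admissible.

\emph{Sufficiency.} This is \cite[Corollary 4.9]{WLXZ}; we give a direct argument. Let $(\Theta,\nu)$ be a closed-loop saddle point. The formula $u=\Theta(\alpha)X+\nu'$ is an affine bijection from $\nu'\in L^2$ onto the admissible controls. At $\nu'=\nu$, the first variations of $J$ in $\nu_1'$ and in $\nu_2'$ vanish. So the outcome is a critical point of $J$ in every admissible direction. In particular \eqref{FOC} holds, and Lemma \ref{lem-OS} applies.

\emph{Necessity.} By Remark \ref{rmk-fixed}, the homogeneous game is open-loop solvable, and (CV) holds. Along any trajectory, $Y_1+Y_2$ solves the BSDE of Lemma \ref{lem-stable} with $h=0$. So $(Y_2,Z_2)=-(Y_1,Z_1)$, and
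\[
B^\top Y_1+D^\top Z_1+SX+Ru=0.
\]
For two trajectories in the same initial regime, It\^o's formula then gives
\begin{equation}\label{sym}
\ip{X(0)}{Y_1'(0)}=\EI\big[\ip{QX'}{X}+\ip{SX'}{u}+\ip{SX}{u'}+\ip{Ru'}{u}\big]dt=\ip{X'(0)}{Y_1(0)}.
\end{equation}
Since $X'(0)$ is arbitrary, $X(0)=0$ forces $Y_1(0)=0$. Hence $V(i)=\{(x,P(i)x,-P(i)x)\}$ for some matrix $P(i)$. By \eqref{sym}, $P(i)$ is symmetric, and every homogeneous equilibrium at $(x,i)$ has cost $\ip{P(i)x}{x}$. Theorem \ref{thm-main}(c) provides a stabilizer $\Theta$ that represents homogeneous equilibria and satisfies
\begin{equation}\label{ZCARE}
\mathcal M(P,i)+\mathcal L(P,i)\Theta(i)=0,\qquad \mathcal N(P,i)\Theta(i)+\mathcal L(P,i)^\top=0.
\end{equation}

We next show that $\mathcal N_{11}(P,i)\ge0$. Let $v\in\R^{m_1}$ and $x_0=D_1(i)v$, and let $(u_1^*,u_2^*)$ be a homogeneous equilibrium at $(x_0,i)$. The saddle inequality gives $J^0(x_0,i;u_1^*,0)\le\ip{P(i)x_0}{x_0}$.

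Take the moment family of player 1's system started at $(x_0,i)$ under $u_1^*$. Add $(0,v)(0,v)^\top$ to its $i$th matrix, and call the result $G$. The added term contributes $x_0x_0^\top$ to $\fL_1(G)(i)$ and nothing in the other regimes. So $\fL_1(G)=0$ by \eqref{tail}. Proposition \ref{prop-convex} yields
\[
0\le\ip{R_{11}(i)v}{v}+J^0(x_0,i;u_1^*,0)\le\ip{\mathcal N_{11}(P,i)v}{v}.
\]
In the same way, $\mathcal N_{22}(P,i)\le0$.

Let $\nu=\bar u-\Theta(\alpha)\bar X$, as in Remark \ref{rmk-fixed}. The outcome $u^*$ of $(\Theta,\nu)$ at $(x,i)$ is an equilibrium. Every direction in $L^2$ is the sum of two admissible unilateral directions, so the whole first variation of $J$ vanishes at $u^*$. Let $u\in L^2$ have state $X$, and put $h=u-\Theta(\alpha)X-\nu$. It\^o's formula and \eqref{ZCARE} give
\[
J(x,i;u)-J(x,i;u^*)=J^0(0,i;u-u^*)=\EI\ip{\mathcal N(P,\alpha)h}{h}\,dt.
\]
This is nonnegative if $h_2=0$ and nonpositive if $h_1=0$. Thus $(\Theta,\nu)$ is a closed-loop saddle point.
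\end{proof}

\section{Examples}\label{sec-ex}

The first construction shows that the order $2n$ in Theorem \ref{thm-main} cannot be lowered, even for generic games with positive definite weights.

\begin{theorem}\label{thm-sharp}
Let $n\ge1$, $m_1=m_2=n$ and $L=2$, and fix $\pi_{12},\pi_{21}>0$. There is a non-empty open set of coefficients $(A,B,C,D,Q^k,S^k,R^k)$ on which:
\begin{enumerate}
\item[\textup{(i)}] $[A,C]_\alpha$ is $L^2$-stable, and the quadratic parts of both running costs are positive definite in $(X,u)$;
\item[\textup{(ii)}] Problem (M-GLQ) is open-loop solvable for all inhomogeneous terms;
\item[\textup{(iii)}] $r_*=2n$. In particular, \eqref{CARE} has no stabilizing solution, and the equilibria are not unique.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a reference game $\theta_0$.} Let $\Delta=\diag(1,\dots,n)$ and $\Delta'=I+\mathbf 1\mathbf 1^\top$, where $\mathbf 1$ is the vector of ones. Take $A,C,D,S^1,S^2$ equal to zero, $B_1=B_2=I$, and
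\begin{gather*}
Q^1(1)=Q^2(1)=\Delta,\qquad Q^1(2)=\Delta',\qquad Q^2(2)=2\Delta',\\
R^1_{11}=R^2_{22}=I,\qquad R^1_{12}=-(Q^1)^{-1}(I+Q^2),\qquad R^2_{21}=-(Q^2)^{-1}(I+Q^1).
\end{gather*}
Let $R^1_{22}$ and $R^2_{11}$ be multiples of $I$ so large that $R^1,R^2>0$.

In each regime $Q^1$ and $Q^2$ commute, so $R^1_{12}R^2_{21}=(I+(Q^1)^{-1})(I+(Q^2)^{-1})>I$. Hence $\bR$ is invertible. Also $\bQ^\top\bR=-B$. On $\cW(i)$ we therefore have $u=-\bR^{-1}y$ and $Bu=\bQ^\top y$. With $j$ the other regime,
\[
\sA w=\Omega(i)\begin{pmatrix}x\\y\end{pmatrix}-\begin{pmatrix}0\\\pi_{ij}\gamma_j\end{pmatrix},\qquad
\Omega(i)=\begin{pmatrix}0&Q^1(i)&Q^2(i)\\-Q^1(i)&0&0\\-Q^2(i)&0&0\end{pmatrix}.
\]

\emph{Step 2: the only common invariant subspaces of $\Omega(1)$ and $\Omega(2)$ are $\{0\}$ and $\R^{3n}$.} Let $U$ be invariant under both. The orthogonal projection onto the kernel of a skew-symmetric matrix is a polynomial in that matrix. Here the two projections are multiples of $k_ak_a^\top\otimes I$, where $k_1=(0,1,-1)^\top$ and $k_2=(0,2,-1)^\top$.

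Since $\ip{k_1}{k_2}\ne0$, these projections and their products span all matrices $\diag(0,T)\otimes I$ with $T\in\R^{2\times2}$. Hence $U=U_0\times U_1\times U_1$ for subspaces $U_0,U_1\subset\R^n$.

Invariance under $\Omega(1)$ gives $\Delta U_0\subset U_1$ and $\Delta U_1\subset U_0$. As $\Delta^2$ has distinct eigenvalues, $U_0$ is spanned by coordinate vectors, and $U_1=U_0$. Invariance under $\Omega(2)$ gives $\Delta'U_0\subset U_0$. No entry of $\Delta'$ is zero, so $U_0$ is $\{0\}$ or $\R^n$.

\emph{Step 3: near $\theta_0$, every nonzero $G\in\cG$ has $M_G(1)>0$.} At $\theta_0$, skew-symmetry gives
\[
\fq_I(i,w)=|z|^2+\pi_{ij}|\gamma_j|^2,\qquad w\in\cW(i).
\]
Let $0\ne G\in\cG$. Since $\fL(G)\le0$, identity \eqref{adjoint} shows that $z$ and $\gamma$ vanish on $\ran G(i)$. On this range, $w$ is thus determined by $\sE w$, so $M_G\ne0$.

In Lemma \ref{lem-moment}(i) we have $\ran K(i)\subset\ran G(i)$. Hence $\sA K(i)=\Omega(i)$ and $\sJ_jK(i)=I$ on $U(i)$. By \eqref{invariance}, $U(1)=U(2)$ is a nonzero common invariant subspace. By Step 2, it is $\R^{3n}$.

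Suppose that the assertion failed along a sequence of coefficients tending to $\theta_0$. Normalize the corresponding families by $\sum_i\tr G(i)=1$, and pass to a convergent subsequence. The equations and non-strict inequalities defining $\cG$ are continuous in the coefficients. The limit is therefore a nonzero element of $\cG$ at $\theta_0$ with $M_G(1)$ singular, a contradiction. So the assertion holds on an open neighborhood $\mathcal O$ of $\theta_0$. We shrink $\mathcal O$ so that the weights are positive definite on it.

\emph{Step 4: solvable games in $\mathcal O$.} Obtain $\theta_\varepsilon$ from $\theta_0$ by setting $A=-\varepsilon I$ and $\bS=-2\varepsilon\bR$. The latter defines $S^1$ and $S^2$, and gives $S^1_1=S^2_2=-2\varepsilon I$.

In the optimality system, choose $Z=0$, $\Gamma=0$ and $u=-\bR^{-1}(\bB^\top Y+\bT X+\rho)$. Then $(X,Y)$ solves a forward linear equation with inputs in $L^2$. At $\theta_\varepsilon$, its diffusion matrix is $\mathcal C=0$, and its drift matrix is
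\[
\mathcal A=\Omega-\varepsilon\diag(I+2Q^1+2Q^2,\ I,\ I)+4\varepsilon^2\begin{pmatrix}0&0&0\\I&0&0\\I&0&0\end{pmatrix}.
\]
For small $\varepsilon>0$ we have $\theta_\varepsilon\in\mathcal O$ and, in both regimes,
\[
\mathcal A+\mathcal A^\top+\mathcal C^\top\mathcal C<0,\qquad A+A^\top+C^\top C<0.
\]
These inequalities, and the invertibility of $\bR$, persist on an open neighborhood $\mathcal O'\subset\mathcal O$ of $\theta_\varepsilon$. By It\^o's formula for the squared norm, both $[\mathcal A,\mathcal C]_\alpha$ and $[A,C]_\alpha$ are $L^2$-stable there.

On $\mathcal O'$, therefore, (i), (S) and (CV) hold. Lemmas \ref{lem-stable} and \ref{lem-OS} give (ii). Step 3 and Theorem \ref{thm-main} give (iii).
\end{proof}

The last example shows that stability in Theorem \ref{thm-zero} cannot be weakened to (S).

\begin{example}\label{ex-unstable}
Consider the scalar zero-sum game with
\[
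dX=(X+u_1+u_2)\,dt,\qquad J=\EI(u_1^2-u_2^2)\,dt.
\]
Conditions (S) and (CV) hold. The processes $X=Y_1=Y_2=x\exp(-t)$ and $u_1=u_2=-X$ solve the optimality system, so the game is open-loop solvable.

Suppose that a closed-loop saddle point existed. The sufficiency argument for Theorem \ref{thm-zero} does not use stability of $[A,C]_\alpha$, and it shows that the outcome is critical in every admissible direction. The directions $(h,-h)$ with $h\in L^2$ then give $u_1+u_2=0$. Hence $X=x\exp(t)$, which is not in $L^2$ for $x\ne0$. So no closed-loop saddle point exists.

Here $Y_1\ne-Y_2$ for $x\neq0$. Thus the reduction to a single adjoint process in the necessity part of \cite[Theorem 4.1]{WLXZ}, as stated in the version cited, needs more than (S). That statement is not used in this paper.
\end{example}

\begin{thebibliography}{99}\small

\bibitem{ARZ} M. Ait Rami and X. Y. Zhou, Linear matrix inequalities, Riccati equations, and indefinite stochastic linear quadratic controls, \emph{IEEE Trans. Automat. Control}, 45 (2000), 1131--1143.

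\bibitem{EngBook} J. C. Engwerda, \emph{LQ Dynamic Optimization and Differential Games}, Wiley, 2005.

\bibitem{EngUnique} J. C. Engwerda, Uniqueness conditions for the infinite-planning horizon open-loop linear quadratic differential game, CentER Discussion Paper 2005-32, Tilburg University, 2005.

\bibitem{FWZ} R. E. A. Farmer, D. F. Waggoner and T. Zha, Understanding Markov-switching rational expectations models, NBER Working Paper 14710, 2009.

\bibitem{Isaacs} R. Isaacs, \emph{Differential Games}, Wiley, 1965.

\bibitem{KS} D. Kremer and R. \c{S}tefan, Non-symmetric Riccati theory and linear quadratic Nash games, \emph{Proceedings of MTNS}, Notre Dame, 2002.

\bibitem{LSY} X. Li, J. Shi and J. Yong, Mean-field linear-quadratic stochastic differential games in an infinite horizon, \emph{ESAIM Control Optim. Calc. Var.}, 27 (2021), 81.

\bibitem{LWZ} X. Li, F. Wu and X. Zhang, Turnpike properties for zero-sum stochastic linear quadratic differential games of Markovian regime switching system, arXiv:2509.09358.

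\bibitem{LZR} X. Li, X. Y. Zhou and M. Ait Rami, Indefinite stochastic linear quadratic control with Markovian jumps in infinite time horizon, \emph{J. Global Optim.}, 27 (2003), 149--175.

\bibitem{MSK} Yu. A. Mitropolsky, A. M. Samoilenko and V. L. Kulik, \emph{Dichotomies and Stability in Nonautonomous Linear Systems}, Taylor \& Francis, 2003.

\bibitem{Okano} M. Okano, When do open-loop Nash equilibria of policy games exist? A counting identity, arXiv:2612.43572.

\bibitem{PengShi} S. Peng and Y. Shi, Infinite horizon forward-backward stochastic differential equations, \emph{Stochastic Process. Appl.}, 85 (2000), 75--92.

\bibitem{Scherer} C. W. Scherer, LPV control and full block multipliers, \emph{Automatica}, 37 (2001), 361--375.

\bibitem{StarrHo} A. W. Starr and Y. C. Ho, Nonzero-sum differential games, \emph{J. Optim. Theory Appl.}, 3 (1969), 184--206.

\bibitem{Sun21} J. Sun, Two-person zero-sum stochastic linear-quadratic differential games, \emph{SIAM J. Control Optim.}, 59 (2021), 1804--1829.

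\bibitem{SY18} J. Sun and J. Yong, Stochastic linear quadratic optimal control problems in infinite horizon, \emph{Appl. Math. Optim.}, 78 (2018), 145--183.

\bibitem{SY24} J. Sun and J. Yong, Long-time behavior of zero-sum linear-quadratic stochastic differential games, arXiv:2406.02089.

\bibitem{SYZ} J. Sun, J. Yong and S. Zhang, Linear quadratic stochastic two-person zero-sum differential games in an infinite horizon, \emph{ESAIM Control Optim. Calc. Var.}, 22 (2016), 743--769.

\bibitem{SYuZ} J. Sun, L. Yuan and X. Zuo, Maximal stabilizable subspace of stochastic linear systems, arXiv:2612.42254.

\bibitem{Willems} J. C. Willems, Least squares stationary optimal control and the algebraic Riccati equation, \emph{IEEE Trans. Automat. Control}, 16 (1971), 621--634.

\bibitem{WLXZ} F. Wu, X. Li, J. Xiong and X. Zhang, Stochastic linear-quadratic differential game with Markovian jumps in an infinite horizon, arXiv:2408.12818. Statement numbers refer to the version of August 2024.

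\bibitem{WLZ} F. Wu, X. Li and X. Zhang, Stochastic linear quadratic optimal control problems with regime-switching jumps in infinite horizon, arXiv:2403.00288.

\bibitem{Yong} J. Yong, Finding adapted solutions of forward-backward stochastic differential equations: method of continuation, \emph{Probab. Theory Related Fields}, 107 (1997), 537--572.

\end{thebibliography}
\end{document}
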